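# On the Price of Oblivious Receivers in the Real Two-user Gaussian Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver is *oblivious* if it does not know the codebook of the interfering transmitter. Dytso, Tuninetti and Devroye showed that, in the symmetric real Gaussian interference channel, one oblivious receiver costs at most 3.34 bits per user. This paper keeps their model, in which all nodes share a time-sharing sequence, and allows arbitrary real channel gains. One oblivious receiver is shown to cost less than 0.481 bit per user with respect to the classical capacity region. No comparison with the Etkin–Tse–Wang outer bound can give a constant below 1/2 bit, so a different converse is used. Two oblivious receivers, each treating interference as noise, are shown to cost less than 0.712 bit. For the symmetric channel with $\mathsf{INR}=\mathsf{SNR}^\alpha$ and $\mathsf{SNR}\to\infty$, the cost of one oblivious receiver is at most 0.105 bit for every $\alpha>0$ outside $\{1/2,2/3,2\}$, and at least 0.096 bit for $1<\alpha\le2$. For $1<\alpha<2$ the high-SNR cost is thus determined to within 0.01 bit.

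## I. Introduction

Most coding theorems for networks let a receiver use the codebook of a message that it does not want. A node that has just joined a network, or a legacy node that shares its band with a new system, may have no access to that codebook. Sanderovich, Shamai, Steinberg and Kramer [2] modeled such an *oblivious* node by randomizing the encoder and hiding the codebook index, so that the codeword appears i.i.d.

Dytso, Tuninetti and Devroye [1] applied this model to the Gaussian interference channel (G-IC) with one oblivious receiver. Their main result [1, Theorem 14] concerns the symmetric channel. It states that sums of PAM and Gaussian inputs achieve the outer bound of Etkin, Tse and Wang [3] to within $\frac12\log_2(12\pi e)\approx3.34$ bits per user.

Later work considered treating interference as noise at both receivers, which needs no knowledge of interfering codebooks. In [4] the gap is constant in some regimes and doubly logarithmic in others, outside an outage set of gains. Qiu, Huang and Yuan [5] obtained a constant gap for all real gains with discrete inputs and time sharing. Their aim was the existence of a constant rather than its size. These results compare against approximations of the classical capacity region, and the approximation of [3] is itself guaranteed only to within 1/2 bit. Tighter bounds on the classical symmetric rate were given by Nam [7].

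We bound the loss with respect to the classical capacity region itself, from above and from below. Several ingredients come from earlier work. Our converse starts from the genie of [3], [6], but lets its noise level depend on the code. The level is chosen through the I-MMSE relation [8], which was applied to the G-IC in [10]. The resulting inequality is related to the half-bit bound of Zamir and Erez [11]. Our inputs are the dithered lattice Gaussians of [13] (see also [12]) in one dimension, with the dither carried by the time-sharing variable. Our lower bound on the loss is close in spirit to the entropy-constrained Gaussian channel [14].

Section II gives the model. The contributions are as follows, with all gaps per real channel use and per user.

1. Section III derives outer bounds for the classical G-IC. Corollary 5 shows that no gap below 1/2 bit to the outer bound used in [1] is possible, even with full codebook knowledge.
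2. Sections IV and V simulate Gaussian rate splitting with oblivious receivers. The loss is below 0.151 bit with one such receiver (Theorem 7) and below 0.381 bit with two (Theorem 8). No set of gains is excluded.
3. Section VI treats the symmetric channel at high SNR. By Theorem 9, one oblivious receiver costs at most 0.105 bit for $\alpha>0$ outside $\{1/2,2/3,2\}$, and at least 0.096 bit for $1<\alpha\le2$.
4. Section VII treats all real gains. By Theorem 10, the cost is below 0.481 bit with one oblivious receiver and below 0.712 bit with two.

Section VIII concludes the paper. One estimate is proved in the Appendix.

## II. Channel Model

### A. Notation

Logarithms are natural, and rates are in nats unless bits are named. We write $[x]^+=\max(x,0)$ and $\mathsf{I_g}(x)=\frac12\ln(1+x)$. The indices $i,j$ always satisfy $\{i,j\}=\{1,2\}$.

### B. The G-IC with Oblivious Receivers

The channel is
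$$Y_i=h_{ii}X_i+T_j,\qquad T_j=h_{ij}X_j+Z_i,$$
with real gains, standard Gaussian noises and unit power constraints. Let $\mathsf S_i=h_{ii}^2$ and $\mathsf I_j=h_{ij}^2$. The *symmetric channel with exponent $\alpha$* has $\mathsf S_1=\mathsf S_2=\mathsf S$ and $\mathsf I_1=\mathsf I_2=\mathsf I=\mathsf S^\alpha$.

Let $\mathcal C$ be the classical capacity region. Let $\mathcal C_1$ be the capacity region of the model in [1, Section II-B], which is as follows. All nodes know a time-sharing sequence $Q^n$ over a finite alphabet. Each encoder has a random codebook index, and receiver 2 does not know the index of encoder 1. Averaged over that index and the message, $X_1^n$ is memoryless given $Q^n$. Power is averaged over messages, indices and $Q^n$.

Let $\mathcal C_2\subseteq\mathcal C_1$ be the capacity region when the same restriction also applies to receiver 1 and encoder 2. The *price* of $k$ oblivious receivers is
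$$\Gamma_k=\inf\big\{\gamma\ge0:\ ([R_1-\gamma]^+,[R_2-\gamma]^+)\in\mathcal C_k\ \text{ for all }(R_1,R_2)\in\mathcal C\big\}.$$

### C. Known Bounds

In the next statement, the inputs are independent given $Q$ and satisfy $\mathbb E X_i^2\le1$.

**Proposition 1.**

(a) [1, Proposition 3] For every $P_QP_{X_1|Q}P_{U_2X_2|Q}$, the region $\mathcal C_1$ contains the non-negative pairs with
$$R_1\le I(X_1;Y_1|U_2,Q),\qquad R_2\le I(X_2;Y_2|Q),$$
$$R_1+R_2\le I(X_1,U_2;Y_1|Q)+I(X_2;Y_2|U_2,Q).$$

(b) [15, Chapter 6] The region $\mathcal C_2$ contains the non-negative pairs with $R_i\le I(X_i;Y_i|Q)$. They are achieved by i.i.d. codebooks and single-user decoding.

(c) [1, Theorem 2] Every pair in $\mathcal C_1$ is a limit of pairs that satisfy $R_1\le I(X_1;Y_1|X_2,Q)$ and $R_2\le I(X_2;Y_2|Q)$ for some input distribution.

(d) [16], [17] If $\mathsf I_1\ge\mathsf S_1$ and $\mathsf I_2\ge\mathsf S_2$, then $\mathcal C$ is given by $R_i\le\mathsf{I_g}(\mathsf S_i)$ and $R_1+R_2\le\mathsf{I_g}(\mathsf S_i+\mathsf I_j)$, $i=1,2$.

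**Remark 1.** A continuous $Q$ may be used in (a) and (b). Indeed, the mutual informations and powers given $Q=q$ form an integrable finite-dimensional vector. Its mean is a convex combination of finitely many of its values, so a finite $Q$ gives the same rates and powers.

**Remark 2.** A pair in $\mathcal C$ with one zero component lies in $\mathcal C_2$, by silencing that user. To prove $\Gamma_k\le\gamma$ it therefore suffices to consider pairs with $R_1,R_2>\gamma$.

## III. Outer Bounds

For $v\in[0,1]^2$ and $r\in\mathbb R^2$, define
$$A_i=\tfrac12\ln\frac{1+\mathsf S_i+\mathsf I_j}{1+\mathsf I_jv_j},\qquad B_i=\tfrac12\ln\frac{1+\mathsf S_i+\mathsf I_jv_j}{1+\mathsf I_jv_j},$$
$$C_i=\tfrac12\ln\frac{1+\mathsf S_iv_i+\mathsf I_jv_j}{1+\mathsf I_jv_j},\qquad D_i=\tfrac12\ln\frac{1+\mathsf S_iv_i+\mathsf I_j}{1+\mathsf I_jv_j},$$
and
$$\rho_i(v,r)=\min\{A_i-r_j,\ B_i,\ C_i+r_i,\ D_i+r_i-r_j\}.\tag{1}$$
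These are the Gaussian Han–Kobayashi expressions [16] with private powers $v_i$ and common rates $r_i$. Every inner and outer bound below is compared with (1).

Fix a classical code of length $n$, with independent uniformly chosen codewords $X_1^n,X_2^n$. For $w\ge0$, let $G_i(w)=\sqrt w\,X_i^n+\tilde Z_i^n$, where the $\tilde Z_i^n$ are fresh independent standard Gaussian noises. Define
$$u_i(w)=e^{\frac2nI(X_i^n;G_i(w))},\qquad m_i(w)=\tfrac1n\mathbb E\big\|X_i^n-\mathbb E[X_i^n|G_i(w)]\big\|^2 .$$
Then $u_i(0)=1$, and linear estimation gives $m_i(w)\le1/(1+w)$. The I-MMSE relation [8] reads $u_i'=m_iu_i$.

The function $u_i$ is also concave. Indeed, the entropy power of $X_i^n+\sqrt t\,\tilde Z_i^n$ is concave in $t$ [9], and $u_i(w)$ is $w$ times its value at $t=1/w$.

**Lemma 2.** Let $E_i=e^{\frac2nI(X_1^n,X_2^n;Y_i^n)}$. Along a sequence of codes with vanishing error probability,
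$$e^{2(R_i-\epsilon_n)}\le E_i/u_j(\mathsf I_j),\qquad \epsilon_n\to0.\tag{2}$$
For all $w_1,w_2\ge0$,
$$E_i\le u_i(w_i)\,u_j(w_j)\big(1+\mathsf S_im_i(w_i)+\mathsf I_jm_j(w_j)\big).\tag{3}$$
For all $a,b,w_0>0$,
$$\min_{0\le w\le w_0}\big(a\,u_i(w)+b\,u_i'(w)\big)\le\frac{a\,u_i(w_0)}{1-e^{-aw_0/b}}.\tag{4}$$

*Proof of Lemma 2.* Inequality (2) is Fano's inequality together with
$$I(X_i^n;Y_i^n)=I(X_1^n,X_2^n;Y_i^n)-I(X_j^n;T_j^n).$$

For (3), give $G_1=G_1(w_1)$ and $G_2=G_2(w_2)$ to the receiver:
$$I(X_1^n,X_2^n;Y_i^n)\le I(X_1^n;G_1)+I(X_2^n;G_2)+h(Y_i^n|G_1,G_2)-h(Z_i^n).$$
The inputs remain independent given $(G_1,G_2)$. Hence the mean-square error per symbol in estimating $Y_i^n$ is $1+\mathsf S_im_i+\mathsf I_jm_j$, and the Gaussian maximum-entropy bound gives (3).

For (4), note that
$$\int_0^{w_0}(au_i+bu_i')e^{aw/b}\,dw\le b\,u_i(w_0)e^{aw_0/b},$$
and divide by $\int_0^{w_0}e^{aw/b}dw=\frac ba(e^{aw_0/b}-1)$. ∎

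Our first bound holds for all gains. Let
$$\delta=\tfrac12\ln\frac e{e-1}<0.22934 .$$

**Theorem 3.** For every $(R_1,R_2)\in\mathcal C$ and $\epsilon>0$, there is $(v,r)$ with
$$R_i\le\rho_i(v,r)+\delta+\epsilon,\qquad i=1,2.$$
If $\mathsf I_1\ge\mathsf S_1$ and $\mathsf I_2\ge\mathsf S_2$, then $R_i\le\rho_i(v,r)$ holds with $v=(0,0)$ and $r=(R_1,R_2)$.

*Proof of Theorem 3.* Apply (4) with $a=1$ and $b=w_0=\mathsf I_i$. This gives $w_i^*$ such that
$$u_i(w_i^*)\big(1+\mathsf I_im_i(w_i^*)\big)\le e^{2\delta}u_i(\mathsf I_i).\tag{5}$$
If $\mathsf I_i=0$, take $w_i^*=0$. Set $v_i=m_i(w_i^*)$ and $e^{2r_i}=u_i(w_i^*)$.

Use (3) at the four points with $w_i\in\{0,w_i^*\}$ and $w_j\in\{0,w_j^*\}$:
$$\begin{aligned}E_i\le\min\big\{&1+\mathsf S_i+\mathsf I_j,\ \ e^{2r_j}(1+\mathsf S_i+\mathsf I_jv_j),\\ &e^{2r_i+2r_j}(1+\mathsf S_iv_i+\mathsf I_jv_j),\ \ e^{2r_i}(1+\mathsf S_iv_i+\mathsf I_j)\big\}.\end{aligned}\tag{6}$$
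The right side equals $e^{2\rho_i}\cdot e^{2r_j}(1+\mathsf I_jv_j)$. By (5), this is at most $e^{2\rho_i+2\delta}u_j(\mathsf I_j)$, and (2) proves the first claim.

For the second claim, $v=(0,0)$ and $r=(R_1,R_2)$ give
$$\rho_i=\min\{\mathsf{I_g}(\mathsf S_i+\mathsf I_j)-R_j,\ \mathsf{I_g}(\mathsf S_i),\ R_i,\ \mathsf{I_g}(\mathsf I_j)+R_i-R_j\}.$$
This equals $R_i$, by Proposition 1(d) and $R_j\le\mathsf{I_g}(\mathsf S_j)\le\mathsf{I_g}(\mathsf I_j)$. ∎

**Remark 3.** The genie of [3], [6] corresponds to $w_i^*=\mathsf I_i$. That choice guarantees only the factor 2 in (5), which is half a bit.

At high SNR the term $\delta$ can be removed.

**Theorem 4.** Fix $\alpha\in(0,1)\setminus\{1/2\}$ and $\eta\in(0,1/2)$, and let $L=1/((1-\eta)(1-2\eta))$. For the symmetric channel with large $\mathsf S$, every $(R_1,R_2)\in\mathcal C$ satisfies
$$R_i\le\rho_i(v,r)+\ln L+o(1),\qquad i=1,2,$$
for some $(v,r)$ with $\eta\le\mathsf Iv_i\le1/\eta$. The term $o(1)$ vanishes as $\mathsf S\to\infty$, uniformly over $\mathcal C$.

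*Proof of Theorem 4.* Let $J_i=1-\mathsf I\,m_i(\mathsf I)\in[0,1]$ and $\hat J_i=\eta+(1-2\eta)J_i$. Define $v_i$ and $r_i$ by
$$1+\mathsf Iv_i=1/\hat J_i,\qquad u_i(\mathsf I)=e^{2r_i}(1+\mathsf Iv_i).\tag{7}$$
Then $\eta\le\mathsf Iv_i\le1/\eta$, and $v_i\le1$ for large $\mathsf S$.

We have $\hat J_i\ge(1-2\eta)J_i$ and $1-\hat J_i\ge(1-2\eta)(1-J_i)$. The tangent to the concave function $u_i$ at $\mathsf I$ therefore gives
$$u_i(w)\le u_i(\mathsf I)\Big(J_i+(1-J_i)\frac w{\mathsf I}\Big)\le\frac{e^{2r_i}(1+v_iw)}{1-2\eta}.$$
Insert this in (4), once with $w_0=\eta b/a$ and once with $w_0=b/(\eta a)$. Since $1-e^{-\eta}\ge\eta(1-\eta)$ and $1-e^{-1/\eta}\ge1-\eta$, we get
$$\inf_w\,(au_i+bu_i')\le Le^{2r_i}\min\{a/\eta+bv_i,\ a+bv_i/\eta\}.\tag{8}$$

Write (3) as $E_i\le u_iu_j+\mathsf Su_i'u_j+\mathsf Iu_iu_j'$. Note that $\mathsf Sv_i/\mathsf S^{1-\alpha}\in[\eta,1/\eta]$. We obtain four bounds.

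a) With $w_i=w_j=0$, we have $E_i\le1+\mathsf S+\mathsf I$.

b) With $w_i=0$, and (8) applied to $w_j$, we have $E_i\le Le^{2r_j}(1+\mathsf S+\eta^{-2})$.

c) For each $w_i$, (8) applied to $w_j$ gives $E_i\le Le^{2r_j}\big((1+\eta^{-2})u_i+\mathsf Su_i'\big)$. Applying (8) to $w_i$ then gives $E_i\le L^2e^{2r_i+2r_j}\big((1+\eta^{-2})/\eta+\mathsf Sv_i\big)$.

d) With $w_j=0$, we have $E_i\le Le^{2r_i}\min\{(1+\mathsf I)/\eta+\mathsf Sv_i,\ 1+\mathsf I+\mathsf Sv_i/\eta\}$. For $\alpha<1/2$ the first entry is $(1+o(1))\mathsf Sv_i$. For $\alpha>1/2$ the second entry is $(1+o(1))\mathsf I$.

Thus (6) holds up to the factor $L^2(1+o(1))$. Equations (2) and (7) complete the proof. ∎

Theorem 4 explains why we do not use the benchmark of [1]. Let
$$F_1=[\mathsf{I_g}(\mathsf S)-\mathsf{I_g}(\mathsf I)]^++\mathsf{I_g}(\mathsf S+\mathsf I),\qquad F_2=\mathsf{I_g}\Big(\mathsf I+\frac{\mathsf S}{1+\mathsf I}\Big).$$
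The outer bound of [3] used in [1, Theorem 14] is
$$R_i\le\mathsf{I_g}(\mathsf S),\qquad R_1+R_2\le\min\{F_1,2F_2\},\qquad 2R_i+R_j\le F_1+F_2.\tag{9}$$

**Corollary 5.** For $2/3<\alpha<1$ and $\mathsf S\to\infty$, the per-user gap between (9) and $\mathcal C$ is at least $1/2-o(1)$ bit.

*Proof of Corollary 5.* For large $\mathsf S$ we have $F_1<2F_2$ and $F_1<2\mathsf{I_g}(\mathsf S)$, so $(F_1/2,F_1/2)$ satisfies (9).

Take any $(v,r)$, put $y_i=\mathsf Iv_i$, and assume by symmetry that $y_2\le y_1$. Then
$$\begin{aligned}\rho_1+\rho_2\le A_1+C_2&=\mathsf{I_g}(\mathsf S+\mathsf I)+\tfrac12\ln\Big(\frac1{1+y_2}+\frac{\mathsf S}{\mathsf I}\frac{y_2}{(1+y_1)(1+y_2)}\Big)\\&\le\mathsf{I_g}(\mathsf S+\mathsf I)+\mathsf{I_g}\Big(\frac{\mathsf S}{4\mathsf I}\Big)=F_1-\ln2+o(1).\end{aligned}$$
By Theorem 4 with $\eta\to0$, the classical sum-capacity is at most $F_1-\ln2+o(1)$. ∎

## IV. Discrete Inputs: Main Tool

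For $x\in\mathbb R$, let $\xi$ be a Gaussian random variable with $h(\xi)=-x$, that is, with variance $\sigma^2=e^{-2x}/(2\pi e)$. Define
$$f(x)=-h(\xi\bmod1).$$
The mean of $\xi$ does not affect $f$. This function is a smooth version of $[x]^+$.

**Lemma 6.** The following hold.

(a) $f(x)\ge[x]^+$, and $f(x)-[x]^+\to0$ as $|x|\to\infty$.

(b) $f(x+s)\le[x]^++f(s)$ for all real $x,s$.

(c) For $x\le\frac12\ln2$,
$$f(x)\le\bar f(x):=e^{-t}+\tfrac12e^{-2t},\qquad t=\frac{2\pi}e\,e^{-2x}.$$

(d) For $|s|\le\frac12\ln2$, $\ \Lambda(s):=f(s)+f(-s)\le2\bar f(0)+1.86\,s^2$.

*Proof of Lemma 6.* Parts (c) and (d) are proved in the Appendix.

The uniform law maximizes entropy on the circle, so $f\ge0$. If $K$ is the integer nearest to $\xi$, then $f(x)-x=H(K\,|\,\xi\bmod1)\in[0,H(K)]$. Since $H(K)\to0$ as $x\to\infty$, and $\bar f(x)\to0$ as $x\to-\infty$, part (a) follows.

The score of $\xi\bmod1$, for centered $\xi$, is $-\mathbb E[\xi\,|\,\xi\bmod1]/\sigma^2$. Its Fisher information $\mathcal J$ is therefore at most $1/\sigma^2$. De Bruijn's identity gives $f'=\sigma^2\mathcal J\in[0,1]$, which implies (b). ∎

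With $\gamma_0=0.0725$, direct evaluation gives
$$\bar f(0)<0.10403,\qquad \bar f(-\gamma_0)<0.0716<\gamma_0,\qquad \bar f(\gamma_0)<0.1446<2\gamma_0.\tag{10}$$

We now define the inputs. Let $U_1,V_1,U_2,V_2$ be independent standard Gaussians, and set
$$X_i=\sqrt{1-v_i}\,U_i+\sqrt{v_i}\,V_i,\qquad \Xi_i=\frac{e^{r_i}U_i}{\sqrt{2\pi e}},\qquad Q_i=\Xi_i\bmod1.\tag{11}$$
Given $Q_i$, the variable $U_i$ lies on a shifted lattice, so $X_i$ has a discrete part and a Gaussian part. Without conditioning, the inputs and outputs are jointly Gaussian, and
$$A_i=I(X_i,U_j;Y_i),\quad B_i=I(X_i;Y_i|U_j),\quad C_i=I(X_i;Y_i|U_i,U_j),\quad D_i=I(X_i,U_j;Y_i|U_i).$$

Let $(Y,W,U_i)$ be jointly Gaussian, with $W$ independent of $U_i$ and $k=I(U_i;Y|W)<\infty$. Given $(Y,W)$, the variable $\Xi_i$ is Gaussian with entropy $r_i-k$. Expanding $I(Q_i;Y|W)$ in two ways gives
$$h(Y|W,Q_i)=h(Y|W)+f(-r_i)-f(k-r_i).\tag{12}$$
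Taking $Y=T_i$ and using $f(x)\ge x$, we obtain
$$h(T_i|Q_i)\le h(T_i|U_i)+r_i+f(-r_i).\tag{13}$$

## V. Achievable Regions

### A. Achievable Scheme I: One Oblivious Receiver

Define the four thresholds
$$k_1=I(U_1;Y_1|U_2)=B_1-C_1,\qquad k_2=I(U_1;Y_2)=A_2-B_2,$$
$$k_3=I(U_1;Y_1)=A_1-D_1,\qquad k_4=I(U_1;Y_2|U_2)=D_2-C_2.$$

**Theorem 7.** Fix $(v,r)$ and $s\in\mathbb R$, and let $\varepsilon_\ell=f(k_\ell-r_1-s)-[k_\ell-r_1]^+$ for $\ell=1,\dots,4$. Suppose that
$$\gamma\ge\max\Big\{\varepsilon_1,\ s+\varepsilon_2,\ \frac{s+\varepsilon_3+\varepsilon_4}2\Big\}.\tag{14}$$
Then every non-negative pair with $R_i\le\rho_i(v,r)-\gamma$ lies in $\mathcal C_1$. In particular, one may always take $\gamma=f(0)$, which is less than 0.151 bit.

*Proof of Theorem 7.* Use (11) with $r'=r_1+s$ in place of $r_1$, and take $Q=Q_1$. By (12), (13) and $f\ge0$,
$$\begin{aligned}
I(X_1;Y_1|U_2,Q)&=h(Y_1|U_2,Q)-h(T_2|U_2)\ \ge\ B_1-f(k_1-r'),\\
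I(X_2;Y_2|Q)&=h(Y_2|Q)-h(T_1|Q)\ \ge\ A_2-r'-f(k_2-r'),\\
I(X_1,U_2;Y_1|Q)&=h(Y_1|Q)-h(T_2|U_2)\ \ge\ A_1-f(k_3-r'),\\
I(X_2;Y_2|U_2,Q)&=h(Y_2|U_2,Q)-h(T_1|Q)\ \ge\ D_2-r'-f(k_4-r').
\end{aligned}$$
On the other hand, (1) gives
$$\begin{aligned}
\rho_1&\le\min\{B_1,C_1+r_1\}=B_1-[k_1-r_1]^+,\\
\rho_2&\le\min\{A_2-r_1,B_2\}=A_2-r_1-[k_2-r_1]^+,\\
\rho_1+\rho_2&\le\min\{A_1,D_1+r_1\}+\min\{D_2-r_1,C_2\}\\
&=A_1+D_2-r_1-[k_3-r_1]^+-[k_4-r_1]^+.
\end{aligned}$$
Hence (14) implies the three conditions of Proposition 1(a). Finally, Lemma 6(b) gives $\varepsilon_\ell\le f(-s)$, so $s=0$ permits $\gamma=f(0)$. ∎

### B. Achievable Scheme II: Two Oblivious Receivers

Each receiver now sees a sum of two lattices, whose entropy depends on the arithmetic of the gains. We handle this dependence by moving a small amount of common rate between the users. Let $\theta_0=\frac14\ln2$ and
$$\lambda=2\bar f(0)+1.86\,\theta_0^2<0.26392,$$
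which is less than 0.381 bit.

**Theorem 8.** For every $(v,r)$, every non-negative pair with $R_i\le\rho_i(v,r)-\lambda$ lies in $\mathcal C_2$.

*Proof of Theorem 8.*

*a) The rates.* Use (11) with $Q=(Q_1,Q_2)$. The inputs are independent given $Q$. For a receiver with output $Y$, define
$$x_1=I(U_1;Y)-r_1,\qquad x_2=I(U_2;Y)-r_2,\qquad x_{12}=I(U_1,U_2;Y)-r_1-r_2,$$
$$M(r)=\max\{0,x_1,x_2,x_{12}\},\qquad K(r)=-h(Q_1,Q_2|Y).$$
Write $M_i$ and $K_i$ for these quantities at receiver $i$. We have
$$h(Y_i|Q)=h(Y_i)+f(-r_1)+f(-r_2)-K_i(r).$$
Together with (13) and (1), this gives
$$I(X_i;Y_i|Q)\ge A_i-r_j-K_i(r),\qquad \rho_i=A_i-r_j-M_i(r).\tag{15}$$

Let $r(s)=(r_1+s,\,r_2-s)$. Along this line $x_1$ becomes $x_1-s$, $x_2$ becomes $x_2+s$, and $x_{12}$ is constant. We may time-share over $s$. By (15) and Proposition 1(b), it suffices to find a finitely supported random $s$ with
$$\mathbb E\,s=0,\qquad \mathbb E\,K_i(r(s))\le M_i(r)+\lambda,\quad i=1,2.\tag{16}$$

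*b) A bound on $K$.* Let $\Sigma$ be the covariance matrix of $\Xi=(\Xi_1,\Xi_2)$ given $Y$. Then $2\pi e\,\Sigma_{\ell\ell}=e^{-2x_\ell}$ and $2\pi e\sqrt{\det\Sigma}=e^{-x_{12}}$. For $a\in\mathbb Z^2$, put
$$N(a)=a^{\mathsf T}\Sigma a/\sqrt{\det\Sigma}.$$

Let $a$ be primitive with $N(a)=e^{-2\theta}$, and complete it to a basis $(a,b)$ of $\mathbb Z^2$. This change of basis is a measure-preserving bijection of the torus. The chain rule and further conditioning give
$$h(Q|Y)\ge h(a^{\mathsf T}\Xi\bmod1\,|\,Y)+h(b^{\mathsf T}\Xi\bmod1\,|\,a^{\mathsf T}\Xi,Y).$$
The two conditional variances are $a^{\mathsf T}\Sigma a$ and $\det\Sigma/(a^{\mathsf T}\Sigma a)$. Therefore
$$K\le f\Big(\frac{x_{12}}2+\theta\Big)+f\Big(\frac{x_{12}}2-\theta\Big)\le[x_{12}]^++\Lambda(\theta),\tag{17}$$
where the last step is Lemma 6(b). For the $\ell$-th coordinate vector, the first bound reads
$$K\le f(x_\ell)+f(x_{12}-x_\ell).\tag{18}$$

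*c) Uncoupled receivers.* Call a receiver *coupled* at $r$ if
$$\max\{x_1,x_2\}<\min\{0,\,x_{12}/2\}.$$
If it is not coupled, some $\ell$ has $x_\ell\ge0$ or $x_\ell\ge x_{12}-x_\ell$. In both cases $[x_\ell]^++[x_{12}-x_\ell]^+\le M(r)$. Applying (18) at $r(s)$, and then Lemma 6(b), yields
$$K(r(s))\le M(r)+\Lambda(s)\qquad\text{for all }s.\tag{19}$$
If neither receiver is coupled, $s=0$ satisfies (16).

*d) Exactly one coupled receiver.* Let $a$ be a nonzero integer vector that minimizes $N$ for the coupled receiver. It is primitive. Hermite's bound for positive binary quadratic forms of determinant one gives $N(a)\le2/\sqrt3<\sqrt2$. If $N(a)\ge1/\sqrt2$, then $|\theta|\le\theta_0$. In that case $s=0$ satisfies (16), by (17), (19) and Lemma 6(d).

Suppose that $N(a)<1/\sqrt2$. The coordinate vectors have $N=e^{x_{12}-2x_\ell}>1$, because the receiver is coupled. Hence $a_1a_2\ne0$. At $r(s)$ the form takes the value
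$$N_s(a)=p\,a_1^2e^{2s}+p'a_2^2e^{-2s}+2\beta a_1a_2,\qquad p,p'>0,\quad pp'-\beta^2=1.$$
Choose $s_0$ so that the first two terms are equal at $s=s_0$, and put $z=2(s-s_0)$. Then
$$N_s(a)\ge2|a_1a_2|\Big(\sqrt{1+\beta^2}\,\cosh z-|\beta|\Big)\ge2|\sinh z|,$$
where the last step uses $|a_1a_2|\ge1$ and the Cauchy–Schwarz inequality.

Now $2\sinh(2\theta_0)=1/\sqrt2$, and $N_s(a)$ is convex in $s$. So $\{s:N_s(a)<1/\sqrt2\}$ is an interval $(s_-,s_+)$ that contains $0$ and has length at most $2\theta_0$.

Let $s$ take the values $s_-$ and $s_+$ with mean zero. Then $\mathbb E\,s^2=|s_-|s_+\le\theta_0^2$. At both values the vector $a$ has $\theta=\theta_0$, so (17) gives $K\le M(r)+\lambda$ for the coupled receiver. For the other receiver, (19) and Lemma 6(d) give $\mathbb E\,K\le M(r)+\lambda$. This proves (16).

*e) Two coupled receivers.* The values of $s$ for which both receivers are coupled form a bounded open interval containing $0$. On its closure each $M_i$ equals the corresponding $[x_{12}]^+$, which is constant. By (15), the pair $(\rho_1,\rho_2)$ is affine in $s$ there, so its value at $r$ is a convex combination of its values at the two endpoints.

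At each endpoint at most one receiver is coupled. Steps c) and d) then give inputs with $I(X_i;Y_i|Q)\ge\rho_i-\lambda$ at that endpoint. Time sharing between the two endpoints completes the proof. ∎

## VI. High SNR Performance

Theorem 7 loses $f(0)$ only when $r_1$ is near the thresholds $k_\ell$. At high SNR these thresholds usually separate, and the shift $s$ can then divide the loss between the users. A converse shows that the resulting constant is close to optimal.

**Theorem 9.** Consider the symmetric channel with a fixed exponent $\alpha>0$, and let $\mathsf S\to\infty$.

(a) If $\alpha\notin\{1/2,\,2/3,\,2\}$, then $\limsup\Gamma_1<0.105$ bit.

(b) If $\alpha\ne1/2$, then $\limsup\Gamma_1<0.151$ bit and $\limsup\Gamma_2<0.381$ bit.

(c) If $1<\alpha\le2$, then $\liminf\Gamma_1>0.096$ bit.

*Proof of Theorem 9.* Given $(R_1,R_2)\in\mathcal C$, take $(v,r)$ from Theorem 4 if $\alpha<1$, and from the second part of Theorem 3 if $\alpha\ge1$. In the first case we let $\mathsf S\to\infty$ with $\eta$ fixed, and then let $\eta\to0$. The term $\ln L$ thus disappears. Part (b) now follows from Theorems 7 and 8 and Remark 2.

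*Proof of (a).* In units of $\frac12\ln\mathsf S$, and up to terms that are bounded for fixed $\eta$, the thresholds are as follows.

| Regime | $k_1$ | $k_2$ | $k_3$ | $k_4$ |
|---|---|---|---|---|
| $0<\alpha<1$ | $\alpha$ | $0$ | $\min\{\alpha,1-\alpha\}$ | $[2\alpha-1]^+$ |
| $\alpha\ge1$ | $1$ | $\alpha-1$ | $0$ | $\alpha$ |

For $\alpha\notin\{2/3,2\}$, both $|k_1-k_2|$ and $|k_3-k_4|$ tend to infinity. Call $k_\ell$ *far* if its distance from $r_1$ is at least $\frac12\min\{|k_1-k_2|,|k_3-k_4|\}$. At least one of $k_1,k_2$ is far, and so is at least one of $k_3,k_4$.

By Lemma 6(b), we always have $\varepsilon_\ell\le f(-s)$. By Lemma 6(a), a far threshold has $\varepsilon_\ell\le[-s]^++o(1)$ for fixed $s$.

If $k_2$ is far, take $s=\gamma_0$. By (10),
$$\varepsilon_1\le\gamma_0,\qquad s+\varepsilon_2\le\gamma_0+o(1),\qquad s+\varepsilon_3+\varepsilon_4\le2\gamma_0+o(1).$$
Otherwise $k_1$ is far, and we take $s=-\gamma_0$. By (10),
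$$\varepsilon_1\le\gamma_0+o(1),\qquad s+\varepsilon_2\le\gamma_0,\qquad s+\varepsilon_3+\varepsilon_4\le-\gamma_0+2\gamma_0+\gamma_0+o(1).$$
In both cases (14) holds with $\gamma=\gamma_0+o(1)$. Since $\gamma_0$ nats is less than 0.105 bit, (a) follows.

*Proof of (c).* For $1<\alpha\le2$ and $\mathsf S>1$, Proposition 1(d) shows that
$$\big(\mathsf{I_g}(\mathsf S),\ \mathsf{I_g}(\mathsf S+\mathsf I)-\mathsf{I_g}(\mathsf S)\big)\in\mathcal C.$$
Let $\gamma>\Gamma_1$, and let $Z$ be an independent standard Gaussian. We use Proposition 1(c) together with
$$I(X_2;Y_2|Q)\le\mathsf{I_g}(\mathsf S+\mathsf I)-I(X_1;\sqrt{\mathsf I}X_1+Z\,|\,Q).$$
It follows that some $(Q,X_1)$ with $\mathbb EX_1^2\le1$ satisfies
$$I(X_1;\sqrt{\mathsf S}X_1+Z\,|\,Q)\ge\mathsf{I_g}(\mathsf S)-\gamma,\qquad I(X_1;\sqrt{\mathsf I}X_1+Z\,|\,Q)\le\mathsf{I_g}(\mathsf S)+\gamma.\tag{20}$$

We show that these two requirements conflict when $\gamma$ is small. Let $g$ be the standard Gaussian density, fix $a>0$, and put
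$$\tau=\int\min\{g(z),g(a)\}\,dz=2ag(a)+\Pr[|Z|>a].$$
Let $\hat Z$ have density $\min\{g(z),g(a)\}/\tau$. Then $\mathbb E\hat Z^2\le1/\tau$. Integration by parts gives $\tau\,\mathbb E\max\{\hat Z^2,a^2\}=2a^3g(a)+\tau$, and hence
$$d:=h(\hat Z)-h(Z)=\ln\tau+a^3g(a)/\tau .$$

Put $\epsilon^2=\mathsf S/\mathsf I$, which tends to $0$. Write $Z=\sqrt{1-\epsilon^2}\,Z_0+\epsilon Z'$ with independent standard Gaussians $Z_0,Z'$. The law of $Z_0$ is a mixture of the law of $\hat Z$, with weight $\tau$, and a second law, with weight $1-\tau$. Reveal the mixture label to the receiver. The label is independent of $(Q,X_1)$, so this cannot decrease the first mutual information in (20).

Given the first label, that mutual information is at most
$$\tfrac12\ln\big(2\pi e(\mathsf S+1/\tau)\big)-h(\hat Z)-\tfrac12\ln(1-\epsilon^2)=\mathsf{I_g}(\mathsf S)-d+o(1).$$
Given the second label, data processing bounds it by
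$$I(X_1;\sqrt{\mathsf S}X_1+\epsilon Z'\,|\,Q)=I(X_1;\sqrt{\mathsf I}X_1+Z'\,|\,Q)\le\mathsf{I_g}(\mathsf S)+\gamma .$$
Combining these bounds with (20) gives $-\gamma\le-\tau d+(1-\tau)\gamma+o(1)$. Therefore
$$\liminf\Gamma_1\ge\frac{\tau\ln\tau+a^3g(a)}{2-\tau}.$$
For $a=1.4$ we have $g(a)\approx0.149727$ and $\tau\approx0.580750$. The right side then exceeds $0.0671$ nats, which is more than 0.096 bit. ∎

## VII. Finite SNR Performance

We now state the bound that holds uniformly over all channels.

**Theorem 10.** For all real gains $h_{11},h_{12},h_{21},h_{22}$,
$$\Gamma_1<0.481\text{ bit},\qquad \Gamma_2<0.712\text{ bit}.$$
If $\mathsf I_1\ge\mathsf S_1$ and $\mathsf I_2\ge\mathsf S_2$, then $\Gamma_1<0.151$ bit and $\Gamma_2<0.381$ bit. None of these four constants can be replaced by 0.096 bit.

*Proof of Theorem 10.* Take $(v,r)$ from Theorem 3. Apply Theorems 7 and 8 and Remark 2, and let $\epsilon\to0$. This gives
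$$\Gamma_1\le\delta+f(0)<0.33337,\qquad \Gamma_2\le\delta+\lambda<0.49326,$$
in nats. Dividing by $\ln2$ gives the first two bounds. In strong interference, the second part of Theorem 3 removes $\delta$. The last claim follows from Theorem 9(c) and $\Gamma_2\ge\Gamma_1$. ∎

**Remark 4.** The region (9) is within 1/2 bit of $\mathcal C$ [3]. Theorem 10 therefore also lowers the constant 3.34 in the literal statement of [1, Theorem 14] to 0.981. By Corollary 5, no constant below 1/2 is possible for that benchmark.

## VIII. Conclusion

For every real two-user G-IC, with time sharing allowed, one oblivious receiver costs less than 0.481 bit per user and two cost less than 0.712 bit. For the symmetric channel with $1<\alpha<2$, the high-SNR cost of one oblivious receiver lies between 0.096 and 0.105 bit. The loss is thus small, but it does not vanish.

We have not determined the exact value of the high-SNR cost or the best uniform constants. The exponent $\alpha=1/2$ is covered only by Theorem 10, and the exponents $2/3$ and $2$ have the weaker upper bound of Theorem 9(b). The schemes also use the shared time-sharing sequence in an essential way. Whether comparable constants hold without it is left open here.

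## Appendix: Proof of Lemma 6(c) and (d)

Let $q=e^{-t}$. By Poisson summation and Jacobi's triple product, the density of $\xi\bmod1$, for centered $\xi$, is
$$p(y)=\sum_{k\in\mathbb Z}q^{k^2/2}e^{2\pi\mathrm iky}=\prod_{n\ge1}(1-q^n)\,\big|1+q^{n-1/2}e^{2\pi\mathrm iy}\big|^2 .$$
Expand the logarithm of each factor and integrate against $p$. This gives the known series for the wrapped normal law,
$$f(x)=-\sum_{k\ge1}\frac{q^k}{k(1-q^k)}+2\sum_{k\ge1}\frac{(-1)^{k-1}q^{k(k+1)/2}}{k(1-q^k)}.$$
The first series has positive terms, and the second alternates with decreasing terms. Keeping three terms of each therefore gives an upper bound:
$$f(x)\le q+\frac{q^2}2+q^3\left(\frac q{2(1-q^2)}-\frac{1-2q^3}{3(1-q^3)}\right).$$
For $x\le\frac12\ln2$ we have $q\le e^{-\pi/e}<1/3$. The bracket is then at most $3/16-25/81<0$, which proves (c).

For (d), let $\varphi(z)=z(z-1)e^{-z}$. Its maximum on $z\ge0$ is attained at $z=(3+\sqrt5)/2$ and is less than $0.31$. Since $dt/dx=-2t$,
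$$\bar f''(x)=4\varphi(t)+2\varphi(2t)<1.86 .$$
Taylor's theorem gives $\bar f(s)+\bar f(-s)\le2\bar f(0)+1.86\,s^2$, and (d) follows from (c). ∎
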